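# Optimal Random Matrix-Step-Sizes for Private Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A random matrix-step-size protects a gradient by multiplying it with a private $L\times L$ matrix whose mean is the identity. Existing designs use independent entries and rely on a large variance. We ask how much variance is needed to hide the gradient's direction with $\varepsilon$-differential privacy, and show that the answer depends sharply on the structure of the matrix. For fixed $\varepsilon\le1$, independent entries need variance $\Theta(L^2\log L)$. If they also have finite third moments, they need $\Theta(L^3/\log L)$. Matrices with real eigenvalues, or with $O(L)$ nonzero entries, need $\Theta(L^2)$. In contrast, a rank-two matrix that rotates a random plane attains $\Theta(L)$ with $O(L)$ operations. Finally, for every $L\ge2$ and $\varepsilon>0$, a scaled random rotation has exactly the variance of the best unbiased private mechanism, linear or not.

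## 1 Introduction

In decentralized learning, agents exchange iterates from which their gradients can be inferred. The paper *Dual Privacy Protection in Decentralized Learning*, cited below as DPP, responds with two algorithms, DSG-RMS and EDSG-RMS. Both replace a gradient $g$ by $Mg$, where $M$ is a fresh random matrix. DPP's Assumption 3 requires independent entries but leaves their distributions free. Its error bounds depend on $M$ only through the first two moments.

This leaves a design question: among all laws of $M$ that give a required level of privacy, which has the least variance? It is unclear whether linearity, independence or sparsity has a price.

We answer this question for pure differential privacy of the gradient's direction. Our contributions are as follows.

- **Linearity is free.** The optimal unbiased local randomizer can be realized exactly by a scaled rotation drawn without seeing the gradient (Theorem 1).
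- **Independence is expensive.** For fixed $\varepsilon\le1$, it multiplies the variance by $\Theta(L\log L)$. With finite third moments the factor is $\Theta(L^2/\log L)$, so the best independent entries must be heavy-tailed (Theorem 2).
- **Efficient step-sizes need non-real eigenvalues.** Rank two gives the optimal order at linear cost. A real spectrum, or $O(L)$ nonzero entries, loses a factor of order $L$ (Theorem 3).

## 2 Related Works

Wang & Poor (2022) protect gradients with independent diagonal step-sizes and measure privacy by conditional entropy. DPP uses full matrices and studies mutual information as the variance grows. Blocki et al. (2012) and Hu et al. (2026) obtain $(\varepsilon,\delta)$ guarantees from random projections. These works analyze particular ensembles, whereas we optimize over all laws in each class.

Nonlinear mechanisms provide the benchmark. The hemisphere mechanism of Duchi et al. (2018) has variance $O(L/\varepsilon^2)$ for $\varepsilon\le1$, while additive noise needs order $L^2/\varepsilon^2$ (Hardt & Talwar, 2010). Bhowmick et al. (2018) introduced PrivUnit, and Asi et al. (2022) proved it optimal among unbiased private randomizers of unit vectors. The lower bound in Theorem 1 is theirs, and we include a short proof for completeness. The new part of that theorem is attainment by a random matrix. ProjUnit (Asi et al., 2023) uses random projections, but its privacy comes from a subsequent nonlinear step.

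Theorem 2 rests on approximate forms of Pólya's (1923) characterization of the Gaussian law. Stability of related characterizations has been studied in other metrics, for example by Bobkov et al. (2015). Our eigenvalue bound uses a Kac–Rice type count, in the spirit of Edelman et al. (1994).

## 3 Background and Motivation

Consider $K$ agents minimizing $\frac1K\sum_kJ_k(w)$ over $w\in\mathbb R^L$, with $L\ge2$.

### 3.1 The DSG-RMS Algorithm

With combination weights $a_{\ell k}$ and stochastic gradient $g_k(n)$, DSG-RMS is

$$
\begin{aligned}
\psi_k(n)&=w_k(n-1)-\gamma M_k(n)g_k(n),\\
\psi_k^c(n)&=\psi_k(n)+\tfrac{\tau}{\sqrt L}\|w_k(n-1)\|\mathbb 1_L,\\
w_k(n)&=\textstyle\sum_\ell a_{\ell k}\psi_\ell^c(n)-\psi_k^c(n)+\psi_k(n).
\end{aligned}\tag{1}
$$

EDSG-RMS adds a correction step. In both algorithms, a gradient affects the messages only through $M_k(n)g_k(n)$. We absorb the mean step-size into $\gamma$.

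**Definition 1** (*Matrix-step-size*). A matrix-step-size is a real random $L\times L$ matrix $M$, independent of the gradient, with

$$
\mathbb EM=I,\qquad \theta^2(M):=\sup_{\|g\|=1}\mathbb E\|Mg\|^2<\infty .
$$

Its variance is $\theta^2(M)-1$. The quantity $\theta^2$ plays the role of DPP's $\theta_\mu^2$.

### 3.2 Privacy Issues Discussion

A large variance does not hide the length of the gradient. Let $M=I+\sigma Z$, where $Z$ has standard Gaussian entries. As $\sigma\to\infty$, $Mg/\sigma$ tends to $Zg$, which is $\mathcal N(0,\|g\|^2I)$ given $g$. If $\|g\|$ is not constant, lower semicontinuity of mutual information gives $\liminf I(g;Mg)>0$. The vanishing-information claim in DPP's Theorem 3 therefore needs a restriction on the length. We require privacy of the direction, and return to the length in Remark 2.

**Definition 2** (*Privacy*). $M$ is $\varepsilon$-private if, for all unit vectors $g,g'$ and Borel sets $E$,

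$$
\mathbb P(Mg\in E)\le e^{\varepsilon}\,\mathbb P(Mg'\in E).
$$

The Gaussian matrix above is not $\varepsilon$-private for any $\sigma$ or $\varepsilon$, since shifted Gaussians have unbounded likelihood ratios.

## 4 Proposed Methods

We first define two step-sizes, then compare them with independent entries, and finally consider computational cost.

### 4.1 Proposed Step-Sizes

Let $t$ be the first coordinate of a uniform unit vector in $\mathbb R^L$, and let $q=\tanh(\varepsilon/2)$, so that $(1+q)/(1-q)=e^\varepsilon$. Define $m\in(0,1)$ by

$$
m=q\,\mathbb E|t-m|.\tag{2}
$$

The right side is a contraction of $[0,1]$, so $m$ exists and is unique. Let $R_\omega$ denote the planar rotation through the angle $\omega$.

- (*Rotation step-size*) With $O$ Haar-distributed on the orthogonal group, set
$$
M_{\rm rot}=m^{-1}\,O\,\mathrm{blkdiag}(R_\omega,\dots,R_\omega)\,O^{\mathsf T},\tag{3}
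$$
appending a $1\times1$ block equal to $1$ when $L$ is odd. The law of the independent angle $\omega$ is given in Appendix A.2.

- (*Rank-two step-size*) Take independently a uniform $L\times2$ matrix $U$ with orthonormal columns, a standard normal $N$, a chi variable $\chi$ with $L-1$ degrees of freedom, and an angle $\omega$ with density $(1+q\operatorname{sign}\cos\omega)/2\pi$. Set
$$
M_{\rm two}=\frac{\sqrt{\pi/2}}{q\,\mathbb E|t|}\;|N\cos\omega+\chi\sin\omega|\;UR_\omega U^{\mathsf T}.\tag{4}
$$

### 4.2 Variance and Privacy Analysis

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

**Theorem 1 (Optimal Matrix-Step-Size).** For every $L\ge2$ and $\varepsilon>0$, the minimum of $\theta^2(M)$ over $\varepsilon$-private matrix-step-sizes is $m^{-2}$, and $M_{\rm rot}$ attains it. No unbiased $\varepsilon$-private randomizer of unit vectors has a smaller worst-case second moment. Moreover,

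$$
\frac{L}{\sinh^2(\varepsilon/2)}\le m^{-2}\le\frac{\pi L}{2q^2}.\tag{5}
$$

*Proof:* See Appendix A.

**Theorem 2 (Independent Entries).** Let $L\ge2$ and $0<\varepsilon\le1$.

- The infimum $\theta^2_{\rm ind}$ of $\theta^2(M)$ over $\varepsilon$-private matrix-step-sizes with independent entries satisfies
$$
\frac{cL^2}{\varepsilon^2}\min\Big\{\log\frac L\varepsilon,\;L^{1/3}\Big\}\le\theta_{\rm ind}^2\le\frac{CL^2}{\varepsilon^2}\log\frac L\varepsilon.\tag{6}
$$
The bounds match up to constants whenever $\varepsilon\ge\exp(-L^{1/3})$.

- If the entries must also have finite third moments, the infimum $\theta_{{\rm ind},3}^2$ satisfies
$$
\frac{cL^3}{\varepsilon^2\log L}\le\theta^2_{{\rm ind},3}\le\frac{32L^3}{\varepsilon^2\log L}.\tag{7}
$$

The entries need not be symmetric or identically distributed.

*Proof:* See Appendix B.

**Remark 1** (*Why tails matter*). Independent rows share the privacy budget, so a typical row receives about $\varepsilon/L$. Its entries then nearly satisfy Pólya's equation $(X+X')/\sqrt2\overset{d}{=}X$. With a third moment this forces Gaussian tails, which expose small changes in the mean. Power tails of index barely above $2$ also nearly satisfy the equation, and they tolerate shifts much better.

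**Remark 2** (*Gradient length*). Multiply any $\varepsilon$-private $M$ by an independent factor $\frac89e^\xi$, where $\xi$ has density $\frac32e^{-3|x|}$. This preserves the mean and multiplies $\theta^2$ by $64/45$. The privacy loss between any nonzero $g,g'$ becomes at most $\varepsilon+3\,|\log(\|g\|/\|g'\|)|$. Comparing second moments shows that the coefficient $3$ cannot be replaced by one below $2$.

### 4.3 Low-Complexity Step-Sizes

To obtain $O(L)$ cost, DPP proposes a bidiagonal matrix and a matrix with $2L$ nonzero entries. The next theorem shows that low rank is a better way to save computation.

**Theorem 3 (Rank, Spectrum and Sparsity).** Let $L\ge2$ and $\varepsilon>0$.

- $M_{\rm two}$ is an $\varepsilon$-private matrix-step-size that can be sampled and applied in $O(L)$ operations. It satisfies $\theta^2(M_{\rm two})\le\pi^2L/(4q^2)$, which is less than $3.2\,m^{-2}$ when $\varepsilon\le1$.

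- If an $\varepsilon$-private matrix-step-size almost surely has only real eigenvalues, then $\theta^2\ge e^{-2\varepsilon}L^2$. This covers symmetric, triangular and rank-one matrices. A rank-one matrix attains $\pi L^2/(2q^2)$.

- If an $\varepsilon$-private matrix-step-size has at most $kL$ nonzero entries in expectation, then
$$
\theta^2\ge\frac{4L^2}{k(e^\varepsilon-1)^2}.\tag{8}
$$
For integers $1\le k\le L$ and $\varepsilon\le1$, this is attained up to an absolute constant.

*Proof:* See Appendix C.

**Remark 3** (*Scope*). The guarantees concern one iteration, and privacy losses add under composition. The lower bounds concern pure privacy. Under $(\varepsilon,\delta)$-privacy with $\varepsilon<1$, Gaussian entries reduce to the Gaussian mechanism and have variance $O(L\log(2/\delta)/\varepsilon^2)$.

## 5 Application: Adaptive Filtering

We check on an exactly solvable instance that these variances govern the speed of (1). Take $J_k(w)=\frac12\|w-w_k^o\|^2$, the mean-square cost for white regressors. Use exact gradients, weights $a_{\ell k}=1/K$, and a common initial point. All agents then hold the same iterate, and the protection vectors cancel.

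Let $w^*$ be the average of the $w_k^o$, and let $\zeta^2=\frac1K\sum_k\|w_k^o-w^*\|^2>0$. Every matrix constructed in this paper satisfies $\mathbb E\|(M-I)g\|^2=V\|g\|^2$ with $V=\theta^2-1$. Independence across agents and time gives, for the mean-square deviation from $w^*$,

$$
\mathrm{MSD}(n)=\Big[(1-\gamma)^2+\frac{\gamma^2V}{K}\Big]\mathrm{MSD}(n-1)+\frac{\gamma^2V\zeta^2}{K}.
$$

The steady-state error is therefore at most $\beta$ exactly when

$$
\frac1\gamma\ge\frac12+\frac{V(\zeta^2+\beta)}{2K\beta}.
$$

The mean error contracts by $1-\gamma$ per step, so the convergence time grows linearly in $V$. An anisotropic matrix cannot avoid this, since privacy implies $\mathbb E\|Mg\|^2\ge e^{-\varepsilon}\theta^2\|g\|^2$ for every $g$.

For fixed $K,\zeta,\beta$ and $\varepsilon\le1$, the least time constant $1/\gamma$ is thus $\Theta(L)$ with $M_{\rm two}$. It is $\Omega(L^2\log L)$ for every $\varepsilon$-private matrix satisfying DPP's Assumption 3.

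## 6 Conclusion

Random matrix-step-sizes can be optimal private mechanisms, provided that their entries are dependent and their eigenvalues can be non-real. A scaled rotation is exactly optimal, and for $\varepsilon\le1$ a rotation of one random plane is optimal up to a small constant. We have not determined the order for independent entries when $\varepsilon<\exp(-L^{1/3})$, or the sharp dependence on $\varepsilon$ for real spectra.

## A Proof of Theorem 1

Auxiliary notation is local to each appendix, and $g$ always denotes a unit vector.

### A.1 Lower Bound

Let $P_g$ be the output law of an unbiased $\varepsilon$-private randomizer with second moment at most $\theta^2$. Define $\nu$ so that $(1-q)\nu$ is the greatest measure lying below every $P_g$. Each $e^{-\varepsilon}P_g$ lies below every $P_{g'}$, so

$$
(1-q)\nu\le P_g\le(1+q)\nu.\tag{S1}
$$

Put $\ell_g(y)=\langle y,g\rangle-m\|y\|$. Then

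$$
1-m\theta\le\int\ell_g\,dP_g\le\int(\ell_g+q|\ell_g|)\,d\nu .
$$

Averaged over uniform $g$, the last integrand equals $\|y\|(-m+q\mathbb E|t-m|)=0$. Hence $\theta\ge1/m$.

By (2) and Cauchy–Schwarz, $m^2\le q^2(1/L+m^2)$. By symmetry of $t$, $m\ge q\mathbb E|t|$. Writing a Gaussian vector in polar coordinates gives $\mathbb E|t|\ge\sqrt{2/(\pi L)}$. These facts prove (5).

### A.2 Realization by Rotations

**Lemma 1.** Let $f\ge0$ be bounded and nondecreasing on $[-1,1]$, with $\mathbb Ef(t)=1$. The angle in (3) can be chosen so that, for every $g$, the rotation $Q=mM_{\rm rot}$ sends $g$ to a point $y$ with density $f(\langle y,g\rangle)$ relative to the uniform law.

*Proof.* The law of $Q$ is invariant under orthogonal conjugation. Thus the law of $Qg$ is invariant under orthogonal maps fixing $g$. It suffices to give $\langle Qg,g\rangle$ the law of $T$, where $T$ is $t$ reweighted by $f$.

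For even $L$, we have $\langle Qg,g\rangle=\cos\omega$. Take $\omega=\arccos T$.

For $L=2n+1$, let $B$ be the squared length of the component of $g$ orthogonal to the fixed axis. Then $B\sim\mathrm{Beta}(n,\frac12)$ is independent of $\omega$, and

$$
\tfrac12(1-\langle Qg,g\rangle)=B\sin^2(\omega/2).
$$

The target variable $(1-T)/2$ has density $x^{n-1}k(x)$ on $(0,1)$, where $k(x)\propto(1-x)^{n-1}f(1-2x)$ is nonincreasing. As in Khinchin's representation of monotone densities, $k$ is almost everywhere a positive mixture of indicators $\mathbf 1\{x<s\}$ with $s\le1$. So the target has the law of $SB''$, with $S\in(0,1]$ independent of $B''\sim\mathrm{Beta}(n,1)$.

If $B'\sim\mathrm{Beta}(n+\frac12,\frac12)$ is independent of $B$, comparison of moments shows that $BB'\sim\mathrm{Beta}(n,1)$. Take $\sin^2(\omega/2)=SB'$, with independent factors. ∎

Apply the lemma with $f(x)\propto1+q\operatorname{sign}(x-m)$, which is the PrivUnit density. Its two values have ratio $e^\varepsilon$, so $Q$ satisfies Definition 2. By (2), $\mathbb E[(t-m)f(t)]=0$. Hence $\mathbb EQg=mg$ for every $g$. Thus $\mathbb EM_{\rm rot}=I$ and $\theta^2(M_{\rm rot})=m^{-2}$. ∎

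## B Proof of Theorem 2

For bounded $L$, both lower bounds follow from (5) by decreasing $c$. In B.1–B.4 we therefore assume that $L$ exceeds a large absolute constant. In particular, $\eta:=256\varepsilon/L\le1/10$.

### B.1 Reduction to One Row

For two laws, let $d(P,Q)$ be the least $\delta\ge0$ with $e^{-\delta}Q\le P\le e^\delta Q$. We use the same notation for random variables. The distance $d$ satisfies the triangle inequality, does not increase under measurable maps, and is subadditive over products.

If $P$ is a random law with $d(P,Q)\le1$, then

$$
d(\mathbb EP,Q)\le2\,\mathbb E\,d(P,Q).\tag{S2}
$$

Indeed, the upper estimate follows from $e^x\le1+2x$ on $[0,1]$, and the lower one from Jensen's inequality.

Let $P_{i,g}$ be the law of $(Mg)_i$. The rows are independent. Testing privacy on product sets, in both directions, gives

$$
d(P_{i,g},P_{i,g'})\le\varepsilon,\qquad\sum_i d(P_{i,g},P_{i,g'})\le2\varepsilon.\tag{S3}
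$$

Let $g_k$ have a uniform support of size $k$ and independent entries $\pm k^{-1/2}$ there. Set $r=\lfloor L/2\rfloor$ and $\rho=r^{-1/2}$. For row $i$, put $\Delta_k=\mathbb E\,d(P_{i,g_k},P_{i,e_1})$. By (S3) and Markov's inequality, at least half of the rows satisfy

$$
\Delta_1+\Delta_2+\Delta_r+\Delta_{r+1}\le16\varepsilon/L.
$$

Fix such a row. Take independent variables $X,X'\sim\mathbb EP_{i,g_1}$ and $D\sim M_{ii}$. Note that $X$ is symmetric. We claim that

$$
d\big((X+X')/\sqrt2,\,X\big)\le\eta,\tag{S4}
$$
$$
d(X+\rho D,\,X-\rho D)\le\eta,\tag{S5}
$$
$$
d(\pm D,\,X)\le\varepsilon.\tag{S6}
$$

Inequality (S6) follows from (S3) with $g=\pm e_i$.

For (S4), $X$ and $X'$ each select a uniform column. Given distinct columns, $(X+X')/\sqrt2$ has law $\mathbb EP_{i,g_2}$. The columns coincide with probability $1/L$. In that case, replacing the second by a uniform different column changes the law by at most $\varepsilon$ in $d$. By (S2), the distance in (S4) is at most $2\varepsilon/L+2\Delta_2+2\Delta_1\le\eta$.

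For (S5), let $Y$ be independent of $D$, with the law of $(Mg_r)_i$ given $(g_r)_i=0$. This event has probability at least $1/2$, so (S2) gives $d(X,Y)\le2\Delta_1+4\Delta_r$. Each event $\pm(g_{r+1})_i>0$ has probability at least $1/4$. Given it, $(Mg_{r+1})_i$ has the law of $\sqrt{r/(r+1)}\,(Y\pm\rho D)$. Hence $d(Y+\rho D,Y-\rho D)\le16\Delta_{r+1}$. The distance in (S5) is at most $4\Delta_1+8\Delta_r+16\Delta_{r+1}\le\eta$.

Let $s^2=\mathbb EX^2>0$. The sum of these quantities over all rows is $\mathbb E\|Mg_1\|^2\le\theta^2$. It is therefore enough to bound $s^2$ below and multiply by $L/2$.

Divide $X,X',D$ by $s$, so that from now on $\mathbb EX^2=1$ and $\mathbb ED=1/s$. By (S6) and symmetry of $X$, every integrable odd function $R$ satisfies

$$
|\mathbb ER(D)|\le2\varepsilon\,\mathbb E|R(X)|.\tag{S7}
$$

### B.2 Tails of Approximate Solutions of Pólya's Equation

**Lemma 2.** For $x\ge1$, $\;\mathbb P(|X|>x)\le C(e^{-x^2/4}+\eta^{1/4}x^{-2})$.

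*Proof.* Let $S_n$ be the sum of $n$ independent copies of $X$, divided by $\sqrt n$. By (S4), $d(S_{2n},X)\le2d(S_n,X)+\eta$. Thus $d(S_n,X)\le(n-1)\eta$ when $n$ is a power of two.

Put $v(y)=\mathbb E(1-\cos yX)\le\min\{2,y^2/2\}$. Comparing $X$ with $S_4$ gives

$$
v(2y)\ge e^{-3\eta}\big[1-(1-v(y))^4\big]\ge4v(y)-6v(y)^2-12\eta v(y).
$$

Since $4v(y)-v(2y)=2\mathbb E(1-\cos yX)^2$, we obtain $\mathbb E(1-\cos yX)^2\le y^4+3\eta y^2$. If $|X|>x$, the average of $1-\cos yX$ over $y\in[0,2/x]$ is at least $1/2$. Hence, for every $x>0$,

$$
\mathbb P(|X|>x)\le C(x^{-4}+\eta x^{-2}).\tag{S8}
$$

This proves the lemma for $x\ge\eta^{-1/8}$.

For $1\le x<\eta^{-1/8}$, choose a power of two $n\in(1/(2\eta),1/\eta]$. Truncate the summands of $S_n$ at $\sqrt n/x$. They remain centered, with variance at most $1$. Bernstein's inequality and (S8) give

$$
\mathbb P(|X|>x)\le e\,\mathbb P(|S_n|>x)\le e\Big[2e^{-3x^2/8}+n\,\mathbb P\big(|X|>\sqrt n/x\big)\Big]\le C(e^{-3x^2/8}+\eta x^4).
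$$

In this range, $\eta x^4\le\eta^{1/4}x^{-2}$. ∎

### B.3 Lower Bound in (6)

Set $a=\min\{\frac18\sqrt{\log(1/\eta)},L^{1/6}\}$. Then $a$ is large and $\eta^{1/4}\le e^{-16a^2}$. Define

$$
h(x)=\frac1{1+e^{-a(x-8a)}},\qquad H(y)=\mathbb Eh(X+y).
$$

We have $h'=ah(1-h)$ and $|h'''|\le a^3h$. In particular, $H(y)\le e^{a|y|}H(0)$.

Symmetry gives $H(0)\ge\frac14e^{-8a^2}$. By Lemma 2, $\mathbb P(X>8a)\le Ce^{-16a^2}\le H(0)/2$. Since $1-h\ge1/2$ on $(-\infty,8a]$,

$$
H'(0)\ge\tfrac a2\big[H(0)-\mathbb P(X>8a)\big]\ge\tfrac a4H(0).\tag{S9}
$$

Let $R(y)=\frac12[H(y)-H(-y)]-H'(0)y$. This function is odd and satisfies $|R(y)|\le2a|y|$. For $|y|\le1/a$, Taylor's theorem gives $|R(y)|\le H(0)|ay|^3$.

Put $u=1/(a\rho)$, so that $u^2\ge L/(3a^2)\ge L^{2/3}/3$. Splitting at $|X|=u$ and integrating the tails from Lemma 2, we get

$$
\begin{aligned}
\mathbb E|R(\rho X)|&\le H(0)u^{-3}\,\mathbb E[|X|^3;|X|\le u]+2u^{-1}\,\mathbb E[|X|;|X|>u]\\
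&\le C\big[H(0)u^{-3}+\eta^{1/4}u^{-2}+e^{-u^2/4}\big]\le CH(0)/L.
\end{aligned}\tag{S10}
$$

For the last step, divide the three terms by $H(0)$. They are then at most $C/L$, $Ca^2e^{-8a^2}/L$ and $4\exp(8L^{1/3}-L^{2/3}/12)$, respectively. The same estimates give

$$
\mathbb EH(\rho X)\le eH(0)+\mathbb P(|X|>u)\le CH(0).
$$

Now test (S5) with $h$ and use (S6):

$$
\frac{\rho H'(0)}s+\mathbb ER(\rho D)=\tfrac12\,\mathbb E\big[H(\rho D)-H(-\rho D)\big]\le\eta\,\mathbb EH(-\rho D)\le C\eta H(0).
$$

By (S7), (S9) and (S10), $a\rho/s\le C\varepsilon/L$. Therefore $s^2\ge ca^2L/\varepsilon^2$, and $\theta^2\ge ca^2L^2/\varepsilon^2$. This is the required bound. ∎

### B.4 Lower Bound in (7)

Assume $\mathbb E|X|^3<\infty$. We first show that all moments are finite.

For $p\ge3$ and $B>0$, let $h_B(x)=|x|^3\min\{|x|,B\}^{p-3}$. Then $h_B(x/\sqrt2)\le2^{-3/2}h_B(x)$, and

$$
h_B(x+y)\le1.1\,[h_B(x)+h_B(y)]+C_p|xy|^{p/2}.
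$$

To see this, assume $|y|\le|x|$ and choose $\delta$ with $(1+\delta)^p=1.1$. If $|y|\le\delta|x|$, the first term suffices. Otherwise the last term does. By (S4),

$$
\mathbb Eh_B(X)\le e^{0.1}2^{-3/2}\big[2.2\,\mathbb Eh_B(X)+C_p(\mathbb E|X|^{p/2})^2\big].
$$

The quantity $\mathbb Eh_B(X)$ is finite, and its coefficient on the right is below $0.9$. Letting $B\to\infty$ shows that a finite moment of order $p/2$ implies one of order $p$.

Next put $b_k=\mathbb EX^{2k}/(2k-1)!!$, so $b_0=b_1=1$. By (S4),

$$
b_k\le e^\eta2^{-k}\sum_{j=0}^k\binom kj b_jb_{k-j}.
$$

For $k\ge2$, moving the two end terms to the left gives $b_k\le4\max_{0<j<k}b_jb_{k-j}$. By induction, $b_k\le4^{k-1}$ for $k\ge1$. Hence $\mathbb Ee^{xX}\le e^{2x^2}$ for all real $x$.

By (S6), $G(z)=e^{-2z^2}\,\mathbb E\sinh(zD)$ is entire, and $G'(0)=1/s$. Test (S5) with $y\mapsto e^{xy/\rho}$ and cancel the factor involving $X$. This gives $\mathbb Ee^{xD}\le e^\eta\,\mathbb Ee^{-xD}$ for all real $x$. Together with (S6), it yields $|G|\le3\eta$ on the real axis.

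For complex $z$, (S7) and $|\sinh z|\le\cosh(\operatorname{Re}z)$ give $|G(z)|\le2\varepsilon e^{2(\operatorname{Im}z)^2}$. Let $T=\sqrt{\log L}$. On the lines $\operatorname{Im}z=\pm T$ we have $|G|\le2\varepsilon L^2\le3\eta L^3$. Hadamard's three-lines theorem now gives

$$
|G(z)|\le3\eta\,e^{3T|\operatorname{Im}z|}\qquad(|\operatorname{Im}z|\le T).
$$

Cauchy's estimate on $|z|=1/T$ yields $1/s\le3e^3\eta T$. Thus $s^2\ge cL^2/(\varepsilon^2\log L)$, as required. ∎

### B.5 Upper Bound in (7)

We use an oscillating perturbation that Gaussian smoothing almost erases, a familiar device in deconvolution. Let $\phi$ be the standard normal density, $\beta=\varepsilon/8$ and $b=\sqrt{2\log L}$. Let $Z$ have independent entries, with density $\phi(x)$ off the diagonal and $\phi(x)(1+\beta\sin bx)$ on it. Then $\mathbb EZ=(\beta b/L)I$.

In a standard Gaussian row whose inner product with $g$ is $y$, the $i$th entry has conditional law $\mathcal N(g_iy,1-g_i^2)$. Hence $(Zg)_i$ has density

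$$
\phi(y)\big[1+\beta L^{g_i^2-1}\sin(bg_iy)\big].
$$

Convexity gives $L^{x-1}\le x+1/L$ on $[0,1]$, so $\sum_iL^{g_i^2-1}\le2$. Since $|\log(1+x)|\le2|x|$ for $|x|\le1/2$, the law of $Zg$ is within $4\beta=\varepsilon/2$ of the standard Gaussian in $d$. Also $\mathbb E\|Zg\|^2=L$. Therefore $M=LZ/(\beta b)$ is $\varepsilon$-private, with $\theta^2=32L^3/(\varepsilon^2\log L)$. ∎

### B.6 Upper Bound in (6)

Let $\kappa=c_0(\varepsilon/L)^2\le1/(2L)$, where $c_0$ is a small absolute constant, and let $\alpha=1+\kappa/L$. Let $Y$ have the Fréchet law $\mathbb P(Y\le y)=\exp(-y^{-\alpha})$, and put $W=1+\kappa^6Y$. Since $\mathbb EY=\Gamma(1-1/\alpha)\le2L/\kappa$, we have $\mathbb EW\le2$.

Let $p$ be the density of $\sqrt WN$, with $N$ an independent standard normal. Let $Z$ have independent entries of density $p$. The density $p_g$ of $(Zg)_i$ is a centered Gaussian mixture with random variance

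$$
W_g=1+\kappa^6S,\qquad S=\sum_j\lambda_jY_j,\qquad\lambda_j=g_j^2,
$$

where the $Y_j$ are independent copies of $Y$.

*Step 1: all directions give nearly the same law.* The variable $\max_j\lambda_jY_j$ has the law of $\|\lambda\|_\alpha Y$, and $e^{-\kappa}\le\|\lambda\|_\alpha\le1$. So $S$ stochastically dominates $e^{-\kappa}Y$.

Conversely, if $S>(1+\kappa)y$, then either one summand exceeds $y$ or two exceed $\kappa y/L$. For $y\ge\kappa^{-5}$, the second event has probability at most

$$
\Big(\frac L{\kappa y}\Big)^{2\alpha}\le\frac\kappa4\,y^{-\alpha}\le\mathbb P\Big(\frac y{1+\kappa}<Y\le y\Big).
$$

Thus $\mathbb P(S>(1+\kappa)y)\le\mathbb P((1+\kappa)Y>y)$ for these $y$. It follows that $S$ is stochastically dominated by $(1+\kappa)^2(\kappa^{-5}+Y)$.

Coupling by quantiles gives $e^{-3\kappa}W\le W_g\le e^{3\kappa}W$. With $b=e^{3\kappa/2}$, comparison of the Gaussian densities yields

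$$
b^{-1}p(bx)\le p_g(x)\le b\,p(x/b).\tag{S11}
$$

*Step 2: the density varies slowly.* We claim that, for $\Lambda=C\log(1/\kappa)$,

$$
0\le-xp'(x)/p(x)\le\min\{x^2,\Lambda\}.\tag{S12}
$$

For $x\ne0$ put $U=x^2/W\le x^2$. The middle expression equals

$$
\frac{\mathbb E[U^{3/2}e^{-U/2}]}{\mathbb E[U^{1/2}e^{-U/2}]},
$$

which lies in $[0,x^2]$. It remains to consider $|x|\ge1$. On the event $x^2\le\kappa^6Y\le2x^2$ we have $U\in[1/3,1]$. So the denominator is at least $c\kappa^{12}|x|^{-2\alpha}$.

Also $\mathbb P(U\le u)\le(2u/x^2)^\alpha$ for all $u>0$. Summing over unit intervals, the part of the numerator with $U>B\ge1$ is at most $Ce^{-B/4}|x|^{-2\alpha}$. The remaining part is at most $B$ times the denominator. Taking $B=48\log(1/\kappa)$ proves (S12).

*Step 3: privacy.* By (S11) and (S12),

$$
|\log(p_g/p)|\le\tfrac32\kappa(1+\Lambda),\qquad|(\log p)'|\le\sqrt\Lambda.
$$

Take $M=I+\sigma Z$ with $\sigma=4\sqrt{L\Lambda}/\varepsilon$. The log-density of $Mg$ differs from $\sum_i\log[\sigma^{-1}p(y_i/\sigma)]$ by at most

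$$
\tfrac32L\kappa(1+\Lambda)+\frac{\sqrt\Lambda\,\|g\|_1}\sigma\le CL\sqrt\kappa+\frac\varepsilon4\le\frac\varepsilon2,
$$

if $c_0$ is small enough. So $M$ is $\varepsilon$-private, and $\theta^2\le1+2L\sigma^2\le CL^2\varepsilon^{-2}\log(L/\varepsilon)$. ∎

## C Proof of Theorem 3

### C.1 Rank Two

Let $M_0$ be (4) without its deterministic prefactor, and let $y=M_0g$. Put $(t_1,t_2)=\|U^{\mathsf T}g\|(\cos\omega,\sin\omega)$. Then, almost surely,

$$
\|y\|=|Nt_1+\chi t_2|,\qquad\langle y/\|y\|,g\rangle=t_1 .
$$

Suppose first that $\omega$ is uniform. Then $(t_1,t_2)$ is distributed as two coordinates of a uniform unit vector. Thus $t_2=\sqrt{1-t_1^2}\,z$, where $z$ is a coordinate of an independent uniform unit vector in $\mathbb R^{L-1}$. The product $\chi z$ is standard normal. Hence, given $t_1$, the variable $Nt_1+\chi t_2$ is standard normal.

The law of $y$ is invariant under orthogonal maps fixing $g$. So it is the law $\nu_0$ of a uniform unit vector times an independent half-normal length, which does not depend on $g$.

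The actual law of $\omega$ reweights this experiment by $1+q\operatorname{sign}t_1$. Therefore $y$ has density $1+q\operatorname{sign}\langle y,g\rangle$ with respect to $\nu_0$. This proves privacy, and gives

$$
\mathbb E\|y\|^2=1,\qquad\mathbb Ey=q\sqrt{2/\pi}\,\mathbb E|t|\;g.
$$

Hence $\mathbb EM_{\rm two}=I$ and $\theta^2=\pi/(2q^2(\mathbb E|t|)^2)\le\pi^2L/(4q^2)$. By (5), the ratio of this bound to $m^{-2}$ is at most $\frac{\pi^2}4\cosh^2(\varepsilon/2)$, which is below $3.2$ for $\varepsilon\le1$. The matrix $U$ is obtained by orthonormalizing two Gaussian vectors, so the cost is $O(L)$. ∎

### C.2 Real Spectrum

We measure how often $Mg$ is almost parallel to $g$. For small $\delta>0$, let

$$
\Phi_\delta(g,y)=\|y\|\,\mathbf 1\{\operatorname{dist}(y,\mathbb Rg)<\delta\|y\|\}.
$$

With $dg$ denoting surface measure, $\int\Phi_\delta(g,y)\,dg=A_\delta\|y\|$. Here $A_\delta\sim2V_0\delta^{L-1}$, where $V_0$ is the volume of the unit ball in $\mathbb R^{L-1}$. Privacy gives $\mathbb E\Phi_\delta(g,Mg)\le e^\varepsilon\,\mathbb E\Phi_\delta(g,Me_1)$, so

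$$
\mathbb E\Big[A_\delta^{-1}\int\Phi_\delta(g,Mg)\,dg\Big]\le e^\varepsilon\theta.\tag{S13}
$$

Fix a realization of $M$, with characteristic polynomial $p$. Let $\lambda\ne0$ be an eigenvalue with unit eigenvector $v$, and let $B$ be the compression of $M$ to $v^\perp$. Then $|\det(B-\lambda I)|=|p'(\lambda)|$.

Near $v$, write $g=\sqrt{1-\delta^2\|x\|^2}\,v+\delta x$ with $x\perp v$. The surface element is at least $\delta^{L-1}dx$. For fixed $x$, as $\delta\to0$,

$$
\delta^{-1}\operatorname{dist}(Mg,\mathbb Rg)\to\|(B-\lambda I)x\|,\qquad\|Mg\|\to|\lambda|.
$$

The set $\{x:\|(B-\lambda I)x\|<|\lambda|\}$ has volume $V_0|\lambda|^{L-1}/|p'(\lambda)|$, which is infinite if $p'(\lambda)=0$. Apply Fatou's lemma on disjoint neighborhoods of $\pm v$, using one eigenvector for each distinct nonzero eigenvalue. Applying it again to the expectation in (S13) gives

$$
\mathbb E\sum_{\lambda\ne0}\frac{|\lambda|^L}{|p'(\lambda)|}\le e^\varepsilon\theta.
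$$

In particular, the nonzero eigenvalues are almost surely simple.

The function $z^L/p(z)$ has no pole at zero, and it expands at infinity as $1+(\operatorname{tr}M)/z+\cdots$. All its poles are real, so summing residues gives $\operatorname{tr}M=\sum_{\lambda\ne0}\lambda^L/p'(\lambda)$. Therefore $L=\mathbb E\operatorname{tr}M\le e^\varepsilon\theta$.

For the rank-one example, take a uniform unit vector $u$. Given $u$, let $z$ have density $1+q\operatorname{sign}\langle u,z\rangle$ relative to $\mathcal N(0,I)$. The law of $uz^{\mathsf T}g$ lies between $(1-q)\nu_0$ and $(1+q)\nu_0$, and its second moment is $1$. Moreover, $\mathbb E[uz^{\mathsf T}]=q\sqrt{2/\pi}\,I/L$. Rescaling gives $\theta^2=\pi L^2/(2q^2)$. ∎

### C.3 Sparsity

Take $\nu$ from (S1). For each $j$,

$$
2=\int y_j\,d(P_{e_j}-P_{-e_j})\le2q\int|y_j|\,d\nu .
$$

Write $\|y\|_0$ for the number of nonzero coordinates. Averaging (S1) over the columns gives $(1-q)\int\|y\|_0\,d\nu\le k$. Also $(1-q)\int\|y\|^2d\nu\le\theta^2$. Summing over $j$ and applying Cauchy–Schwarz,

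$$
L\le q\int\sqrt{\|y\|_0}\,\|y\|\,d\nu\le\frac q{1-q}\sqrt k\,\theta=\frac{e^\varepsilon-1}2\sqrt k\,\theta .
$$

This proves (8).

For attainment, keep $k$ uniformly chosen rows of $M_{\rm rot}$, set the others to zero, and multiply by $L/k$. This preserves privacy and the mean, and leaves at most $kL$ nonzero entries. By (5), it gives $\theta^2=L/(km^2)\le\pi L^2/(2kq^2)$. ∎
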